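# Adaptive estimation of log-exp-analytic densities with fat tails and sharp peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, under the $\mathbb L^1$ loss, of a log-exp-analytic density $f$ on $\mathbb R^d$. Such a density is given piecewise by finite formulas involving arithmetic operations, exponentials, logarithms and analytic functions restricted to compact cubes. Neither the formulas nor the analytic functions are known. We determine how fat the tails and how sharp the peaks may be before the rate deteriorates. On the line there is no limit: one estimator converges at the rate $n^{-1/2}$, up to logarithms, for every such density. When $d\ge2$ and $\mathbb P\big(\log(e+|X|+f(X))\ge\ell\big)=O(\ell^{-a})$, the optimal rate is $n^{-\min\{1/2,\,a/(a+d-1)\}}$ up to logarithms, and it is reached without knowing $a$. We also allow an unknown Hölder factor. The constants depend on the density, and the estimator is not claimed to be computationally efficient.

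## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with density $f$ on $\mathbb R^d$. We wish to estimate $f$ for the loss $d_1(f,g)=\int|f-g|$ when it may be discontinuous, unbounded and very fat tailed.

Our starting point is the paper of Sart [Sar24]. He notes that most familiar densities on the line have $s$-monotone tails for every $s$, and shows that this shape makes the tails harmless. His example (14) has jumps, a pole $x^{-1/q}$ with $q>1$, and a tail $x^{-1/\theta}$ with $\theta<1$. With regular enough wavelets, it is estimated with an exponent arbitrarily close to $1/2$, whatever $q$ and $\theta$. We ask where this phenomenon stops, on the line and in higher dimensions.

Monotonicity alone cannot dispense with a control of the tails and peaks. The minimax risk over non-increasing densities on $[0,M]$ bounded by $L$ grows with $\log(LM)$ [Bir87]. But familiar densities owe their shape to a stronger property: they are given by formulas. This property makes sense in any dimension and survives elementary changes of variables. We take it as our shape constraint and let the formulas contain arbitrary analytic functions, so that the problem is non-parametric. Roughly, our conditions are:

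1. The density $f$ is log-exp-analytic.
2. The variable $\log(e+|X|+f(X))$ has a tail $O(\ell^{-a})$ for some $a>0$.

The second condition allows $f$ to have no moment of positive order and to lie in no $\mathbb L^q$ with $q>1$.

When $d=1$, the first condition alone gives the rate $n^{-1/2}$, up to logarithms. When $d\ge2$, it does not even guarantee the inverse of a given iterated logarithm. Under both conditions, the optimal exponent is
$$\gamma=\min\Big\{\frac12,\ \frac{a}{a+d-1}\Big\}.\tag{1}$$
The threshold for a nearly parametric rate is thus a logarithmic moment of order $d-1$. For a compactly supported density in the plane, this means finite entropy.

The exponent has a simple heuristic. A mass $\ell^{-a}$ may lie within $e^{-\ell}$ of an unknown analytic hypersurface. Locating the hypersurface that accurately requires about $\ell^{d-1}$ coefficients, and each observation in the layer supplies one equation. The balance $n\ell^{-a}=\ell^{d-1}$ gives the second term in (1). Our main task is to prove that no log-exp-analytic density is harder than this.

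Two losses must be avoided. Approximating all of $f$ within $e^{-\ell}$ would use about $\ell^d$ coefficients, and discretizing a coefficient would cost about $\ell$ bits. Under power conditions such losses are logarithmic in $n$, but here they change the exponent. We avoid the first with an approximation theorem that separates the accuracy of the values from that of the geometry (Proposition 2). We avoid the second with a selection rule that charges nothing for the precision of the coefficients (Proposition 1).

Nearly parametric rates are classical for analytic functions [Ibr01], and the estimation of unknown boundaries is treated in [KT93]. Results for irregular or shape constrained densities on the line can be found in [CDSS14, BHM22, DS24]. Definability in an o-minimal structure, of which our first condition is a special case, has been used in regression [BANM23] and classification [KP26]. Our approximation theorem belongs to the line of smooth and analytic parametrizations [Yom14, CPW20], from which we borrow the use of power substitutions. The closest geometric works are the preparation theorems of [LR97, DS02, Opr21] and their recent holomorphic counterpart [BCN26]. We are not aware of an earlier result giving the exponent (1) or the threshold $d-1$.

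Section 2 defines the estimator, Section 3 the classes, and Section 4 states the results. The remaining sections contain the proofs. We assume $n\ge3$, and $C$ denotes a constant whose value may vary.

## 2. Estimation procedure

### 2.1. Circuits

Let $\widehat P$ be the empirical measure of the first $\lceil n/2\rceil$ observations, and $P$ the law of $X$. The other observations are *held out*.

We first define a dictionary $\mathcal D$. When $d\ge2$, it consists of the coordinate functions. When $d=1$, let $L_k$ be the $k$-th iterate of $u\mapsto\log(1+u)$ and consider
$$\lambda(x)=L_k(\sigma x)\qquad\text{and}\qquad\lambda(x)=L_k\Big(\frac1{\sigma(x-c)}\Big),\tag{2}$$
where $1\le k\le n$, $\sigma=\pm1$ and $c$ is a held-out observation. Each $\lambda$ maps the half-line where the argument of $L_k$ is positive bijectively onto $(0,\infty)$. The dictionary consists of the identity and of all the $\lambda$ and $|\lambda'|$, extended by zero.

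A *circuit* is a finite sequence of functions called gates. Each gate is one of the following:

- an element of $\mathcal D$, or a real algebraic constant;
- the sum, difference, product or quotient of two earlier gates, with $u/0=0$;
- the sign of an earlier gate.

We identify a circuit $q$ with its last gate. Its *size* $S(q)$ is the number of gates, and its *depth* is the length of the longest chain of operations. Minima, maxima and indicators of inequalities cost a bounded number of gates. The constants are algebraic only to keep the set of circuits countable.

### 2.2. Selection rule

Put $\Delta=\lceil\log^3n\rceil$. A *candidate* is a possibly empty list $\mathbf q=(q_1,\dots,q_J)$ of at most $\Delta$ integrable circuits, each of size at most $n$ and depth at most $\Delta$. We write $q=\sum_jq_j$ and set
$$\varepsilon_j=\frac{S(q_j)\Delta^3}{n},\qquad \operatorname{pen}(\mathbf q)=\kappa\sum_{j=1}^J\Big(\sqrt{\widehat P(q_j\ne0)\,\varepsilon_j}+\varepsilon_j\Big).$$
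A complicated term is therefore cheap when its support contains few observations. This plays the role of the grouping of wavelet coefficients by empirical variance in [Sar24].

For two candidates, let $s=\operatorname{sign}(q-q')$ and $T(\mathbf q,\mathbf q')=\int sq-\widehat Ps$. Define
$$\operatorname{crit}(\mathbf q)=\sup_{\mathbf q'}\big\{T(\mathbf q,\mathbf q')-\operatorname{pen}(\mathbf q')\big\}+\operatorname{pen}(\mathbf q).$$
The criterion is non-negative. We take the first candidate, in a fixed enumeration, that minimizes it up to $1/n$, and let $\hat f$ be its sum. This is a penalized form of the minimum distance method of [Yat85, DL01].

**Proposition 1.** *There is $\kappa$, depending only on $d$, such that for every density $f$, conditionally on the held-out observations,*
$$\mathbb E\,d_1(f,\hat f)\le\inf_{\mathbf q}\Big\{3d_1(f,q)+4\kappa\sum_j\Big(\sqrt{P(q_j\ne0)\,\varepsilon_j}+\varepsilon_j\Big)\Big\}+\frac5n .$$
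*Moreover, $d_1(f,\hat f)\le4$ always.*

This value of $\kappa$ is fixed from now on.

## 3. Classes of functions

### 3.1. Shape constraint

A *restricted analytic function* agrees on $[-1,1]^m$ with a function analytic near that cube, and vanishes elsewhere. Consider the smallest collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, the graphs of these functions and the graph of $\exp$, and is stable under Boolean operations, products and coordinate projections. This is the structure $\mathbb R_{\mathrm{an},\exp}$, and its members are called *definable*. Omitting $\exp$ gives the *globally subanalytic* sets.

A function is definable, or *log-exp-analytic*, when its graph is definable. Conditions written with definable functions, inequalities and real quantifiers are definable. A *definable family* is a set $\{G(p,\cdot):p\in\mathbb R^m\}$ with $G$ definable. We use two standard facts.

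**(D1)** *Cell decomposition* ([DMM94] and [Dri98, Chapters 3 and 7]). Let $A\subset\mathbb R^m\times\mathbb R$ and $G:\mathbb R^m\times\mathbb R\to\mathbb R$ be definable, and let $s\ge1$. There are finitely many definable functions of $p$ whose values cut $\mathbb R$ into open intervals with the following property. On each interval, $\mathbf 1_A(p,\cdot)$ is constant and $G(p,\cdot)$ is $C^s$, with derivatives of orders $0,\dots,s$ of constant sign.

**(D2)** *Description by formulas* [DMM94, Corollary 4.7]. A definable function agrees at each point with one of finitely many compositions of polynomials, restricted analytic functions, $\exp$ and $\log$.

By (D1), the tails of a definable density on $\mathbb R$ are eventually $s$-monotone, for every $s$.

### 3.2. Some examples

The Gaussian, Gamma, Dirichlet, Student, Pareto and log-Student densities are definable, as are example (14) and the tails (15) of [Sar24]. So is every density on a cube that is analytic near the cube. The class is stable under finite mixtures, conditioning on definable sets and definable diffeomorphisms. Jumps and poles may therefore lie on unknown hypersurfaces with corners and cusps.

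### 3.3. Tail and peak condition

For a non-negative integrable function $w$, let
$$\Lambda_w(x)=\log\big(e+|x|+w(x)\big),\qquad \tau_w(\ell)=\int_{\{\Lambda_w\ge\ell\}}w .$$
For $a>0$, we denote by $\mathscr F_{d,a}$ the set of definable densities $w$ on $\mathbb R^d$ such that $\sup_{\ell\ge1}\ell^a\tau_w(\ell)<\infty$.

A definable density that lies in some $\mathbb L^q$, $q>1$, and has a moment of positive order belongs to every $\mathscr F_{d,a}$. For a heavier example, take $X=(Y,g(Y)+e^T)$, where $Y$ is uniform on a cube, $g$ is analytic near the cube, and $T$ is an independent Student variable with $a$ degrees of freedom. Its density is in $\mathscr F_{d,a}$.

### 3.4. Approximation at two precisions

**Proposition 2.** *Let $\mathcal F$ be a definable family of functions $(0,1)^d\to[-1,1]$. There is $C$ with the following property. For all $F\in\mathcal F$, all powers of two $N\ge C$ and all integers $1\le D\le N$, there is a circuit $\tilde F$, with the coordinates as only inputs, such that*

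- *$|F-\tilde F|\le C2^{-D}$ outside a set of Lebesgue measure at most $Ce^{-N}$;*
- *its size is at most $C(D+\log^2N)N^{d-1}\log^dN$, and its depth at most $C\log^2N$.*

The important feature is the power $d-1$ of $N$.

## 4. Main results

### 4.1. On the line

**Theorem 3.** *For every definable density $f$ on $\mathbb R$, there is $C$ depending on $f$ such that, for all $n$,*
$$\mathbb E\,d_1(f,\hat f)\le C(\log n)^6\,n^{-1/2}.$$

There is no condition on the tails or the peaks, and the positions of the peaks are unknown.

### 4.2. In higher dimensions

**Theorem 4.** *Let $d\ge1$, $a>0$ and $w\in\mathscr F_{d,a}$. There is $C$ depending on $w$ and $a$ such that, for every density $f$ and all $n$,*
$$\mathbb E\,d_1(f,\hat f)\le4d_1(f,w)+C(\log n)^{2d+12}\,n^{-\gamma},$$
*where $\gamma$ is given by (1).*

The choice $w=f$ gives the rate on $\mathscr F_{d,a}$, and other choices show robustness to misspecification. The constant cannot be uniform in $w$, since step densities are definable and dense. The matching lower bound must therefore concern a density that does not depend on $n$.

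**Theorem 5.** *Let $(\tilde f_n)$ be any sequence of estimators.*

1. *For $d\ge1$, there is a bounded, compactly supported definable density $f$ such that $\limsup_n n^{1/2}\,\mathbb E\,d_1(f,\tilde f_n)>0$.*
2. *For $d\ge2$ and $a>0$, there is $f\in\mathscr F_{d,a}$ such that*
$$\limsup_n\ (\log n)^a\,n^{a/(a+d-1)}\,\mathbb E\,d_1(f,\tilde f_n)>0 .$$
*One may require $f$ to be compactly supported or, alternatively, bounded.*
3. *For $d\ge2$ and $k\ge1$, there is a compactly supported definable density $f$ such that $\limsup_nL_k(n)\,\mathbb E\,d_1(f,\tilde f_n)>0$.*

Thus $\gamma$ is the optimal exponent, and either the peaks alone or the tails alone can cause the slowdown. For $d\ge2$, the rate $n^{-1/2}$ is attainable up to logarithms for all definable densities with $\mathbb E\,\Lambda_f(X)^a<\infty$ if and only if $a\ge d-1$. For the "only if" part, apply the second point with an exponent between $a$ and $d-1$. We have not tried to optimize the powers of $\log n$.

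### 4.3. Adding a smoothness constraint

**Theorem 6.** *Let $w\in\mathscr F_{d,a}$, let $\Phi:\mathbb R^d\to[0,1]^{d'}$ be definable, and let $\alpha,R>0$. There is $C$, depending on these data, such that for every $g$ with $\alpha$-Hölder norm at most $R$ on $[0,1]^{d'}$, every density $f$ and all $n$,*
$$\mathbb E\,d_1(f,\hat f)\le4d_1\big(f,\,w\cdot(g\circ\Phi)\big)+C(\log n)^{2d+12}\,n^{-\min\left\{\frac{\alpha}{2\alpha+d'},\ \frac a{a+d-1}\right\}}.$$

The estimator uses none of $w,\Phi,a,d',\alpha,R$. When $d'=d$, it attains the usual exponent of the compactly supported Hölder case as soon as $a\ge\alpha(d-1)/(\alpha+d)$. This is a multivariate counterpart of Theorem 8 of [Sar24]. It does not contain that theorem, which covers Besov classes and has no logarithmic loss.

## 5. Proof of Proposition 1

We count sign vectors level by level, as in [BMM98].

**Lemma 7.** *On $2n$ given points, the circuits of size at most $S$ and depth at most $H$ produce at most*
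$$\big(C(S^2+|\mathcal D|)\big)^S\,\big(32en2^H\big)^{S(H+1)}$$
*vectors of signs.*

*Proof.* The first factor bounds the number of circuits whose constants are left unspecified. Fix one of them, and let its constants range over $\mathbb R^S$.

Suppose that $\mathbb R^S$ is partitioned so that, on each part, every gate of depth at most $i$, evaluated at each point, is a quotient of two polynomials of degree at most $2^i$ in the constants, with non-vanishing denominator. Refine each part according to the signs of these at most $4nS$ polynomials. The same property then holds for $i+1$.

By Warren's bound, $m\ge S$ polynomials of degree at most $r$ in $S$ variables have at most $(8erm/S)^S$ sign vectors in $\{-1,0,1\}^m$; see [GJ95]. Each of the $H+1$ refinements thus multiplies the number of parts by at most $(32en2^H)^S$. ∎

We also use the relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. If a countable class of sets has at most $\mathcal S$ traces on any $2n$ points, they give, with probability at least $1-n^{-2}$ and for all $A$ in the class,
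$$|\widehat P(A)-P(A)|\le2\sqrt{\widehat P(A)\,\epsilon}+4\epsilon,\qquad \epsilon=\frac{2\log(8n^2\mathcal S)}n.\tag{3}$$

Take two candidates. Merge the $q_j$ and the $-q'_j$ into one list $r_1,r_2,\dots$, ordered so that the original sizes $S_1,S_2,\dots$ are non-decreasing. Let $s_i=\operatorname{sign}(r_1+\dots+r_i)$ and $s_0=0$.

The function $s_i-s_{i-1}$ takes its values in $\{-2,\dots,2\}$ and vanishes where $r_i=0$. The indicators of its level sets are circuits of size at most $C\Delta S_i$ and depth at most $C\Delta$. By Lemma 7, inequality (3) applies to these sets with $\epsilon\le CS_i\Delta^3/n$.

Take a union bound over the sizes $S_i\le n$ and sum over $i$. For $\kappa$ large enough, with probability at least $1-1/n$,
$$\big|(\widehat P-P)\operatorname{sign}(q-q')\big|\le\operatorname{pen}(\mathbf q)+\operatorname{pen}(\mathbf q')\quad\text{for all }\mathbf q,\mathbf q'.$$
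On this event, $\operatorname{crit}(\mathbf q)\le d_1(f,q)+2\operatorname{pen}(\mathbf q)$ for all $\mathbf q$.

Since $T(\mathbf q,\mathbf q')+T(\mathbf q',\mathbf q)=d_1(q,q')$, we always have $d_1(q,q')\le\operatorname{crit}(\mathbf q)+\operatorname{crit}(\mathbf q')$. Hence
$$d_1(q,\hat f)\le2\operatorname{crit}(\mathbf q)+1/n .$$
The empty candidate has criterion at most 1, so $d_1(f,\hat f)\le4$. On the event above, $d_1(f,\hat f)\le3d_1(f,q)+4\operatorname{pen}(\mathbf q)+1/n$. We conclude by taking expectations and using Jensen's inequality. ∎

## 6. Proof of Proposition 2

### 6.1. Two lemmas

The first lemma shows that $O(\log N)$ intervals suffice outside a set of measure $O(e^{-N})$. It is proved in Section 6.3.

**Lemma 8.** *Let $F:\mathbb R^m\times(0,1)\to[-1,1]$ be definable. There are a constant $C$ and a definable family $\mathcal G$ of functions $\mathbb R^m\to[0,1]$ with the following property. For every $N\ge4$, there are $K\le C\log N$, signs $\sigma_k$, and $\theta_k,u_k,v_k\in\mathcal G$ with $1/e\le u_k\le v_k$, for $k\le K$, such that for every $p$:*

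1. *The intervals $\{\theta_k(p)+\sigma_kt^N:u_k(p)<t<v_k(p)\}$ are disjoint subsets of $(0,1)$, and cover it up to measure $Ce^{-N}$.*
2. *For every $D\ge1$, the function $t\mapsto F(p,\theta_k(p)+\sigma_kt^N)$ is within $4^{-D}+e^{-N}$ of a polynomial of degree at most $D$ on $(u_k(p),v_k(p))$.*

**Lemma 9.** *If $N=2^r\ge4$, a circuit of size $O(r^2)$ approximates $u^{1/N}$ within $e^{-10N}$ on $[0,1]$.*

*Proof.* Define $k$ by $2^k=32N^2$. Start from $s=1$. For $i=k-1,\dots,0$, replace $s$ by $2^{-2^i}s$ whenever the square of the latter is at least $u$. At the end $s\ge\sqrt u$, and either $s<2\sqrt u$ or $s=\delta:=2^{1-2^k}$.

Now apply $k$ times Heron's step $s\mapsto(s+u/s)/2$. It does not increase $s$, preserves $s\ge\sqrt u$, and squares $(s-\sqrt u)/(s+\sqrt u)$. In both cases we obtain, with $O(k)$ gates, a number in $[0,1]$ within $\delta$ of $\sqrt u$.

Compose this circuit $r$ times. Since $|y^\beta-z^\beta|\le|y-z|^\beta$ for $\beta\in(0,1]$, the error is at most $r\delta^{1/N}\le e^{-10N}$. ∎

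### 6.2. Induction on the dimension

Write a point of $(0,1)^d$ as $(y,x)$ with $x\in(0,1)$. Apply Lemma 8, including $y$ and the index of $F$ in the parameter $p$.

Let $z_0,\dots,z_D\in(0,1)$ be the Chebyshev nodes, which are algebraic, and let $P_0,\dots,P_D$ be their Lagrange polynomials. On $[0,1]$, discrete orthogonality gives $|P_i|\le2$, and Markov's inequality gives $|P_i'|\le4D^2$. Put
$$F_{k,i}(y)=F\big(y,\ \theta_k+\sigma_k(u_k+(v_k-u_k)z_i)^N\big),$$
with $F_{k,i}(y)=0$ if $u_k=v_k$. Put also
$$T_k=\big(\sigma_k(x-\theta_k)\big)_+^{1/N},\qquad Z_k=\frac{T_k-u_k}{v_k-u_k},\qquad G=\sum_{k\le K}\mathbf 1_{u_k<T_k<v_k}\sum_{i=0}^DF_{k,i}P_i(Z_k).$$
By Lemma 8, outside a set of measure $Ce^{-N}$,
$$|F-G|\le(2D+3)(4^{-D}+e^{-N})\le C2^{-D}.$$

The $K(D+4)$ functions $\theta_k,u_k,v_k,F_{k,i}$ of $y$ belong to a bounded definable family that does not depend on $F,N,D$. Apply the induction hypothesis with $16N$ in place of both $N$ and $D$. Each of these functions is within $e^{-10N}$, outside a set of measure $Ce^{-16N}$, of a circuit of size $C(N\log N)^{d-1}$ and depth $C\log^2N$. When $d=1$ they are constants, and we use rational approximations instead.

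Define $\tilde F$ by substituting these circuits in $G$, clipping those for $\theta_k,u_k,v_k$ to $[0,1]$, and computing the roots by Lemma 9.

*Error.* Discard the exceptional sets above, and the points where one of $|x-\theta_k|$, $|T_k-u_k|$, $|T_k-v_k|$ is at most $e^{-2N}$. Since $u_k\ge1/e$, the latter points have measure at most $CKNe^{-2N}$. The total discarded measure is at most $Ce^{-N}$.

At the remaining points, the computed $T_k$ has error at most $2e^{-8N}$, so all the indicators are correct. At most one of them equals 1. For that index, $v_k-u_k\ge e^{-2N}$, so the computed $Z_k$ lies in $[0,1]$ and has error at most $Ce^{-6N}$. Thus $|G-\tilde F|\le CD^3e^{-6N}\le C2^{-D}$.

*Size and depth.* The inner sum in $G$ has the form $\Sigma=\sum_ic_i\prod_{j\ne i}(Z-z_j)$. Compute it together with $\Pi=\prod_j(Z-z_j)$ by halving the set of indices and using
$$(\Pi,\Sigma)=(\Pi_1\Pi_2,\ \Sigma_1\Pi_2+\Sigma_2\Pi_1).$$
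This takes $O(D)$ gates and depth $O(\log(D+1))$. The total size is at most $CK\big(D(N\log N)^{d-1}+\log^2N\big)$, and the depth increases by $O(\log^2N)$. ∎

### 6.3. Proof of Lemma 8

We argue by compactness. As in [DMM94, DS02], we adjoin logarithms first and exponentials afterwards. What we track along the way is the size of the discs on which holomorphic approximations exist.

We need the preparation theorem of Lion and Rolin [LR97], in the form of [CM11, Theorem 2.4].

**(D3)** Let $G(b,y)$ be globally subanalytic, with $y\in\mathbb R$. Its domain has a finite globally subanalytic partition such that each part is either a graph $y=\theta(b)$, or a set on which
$$G=m_0\,U(m_1,\dots,m_s),\qquad m_i=c_i(b)\,|y-\theta(b)|^{\beta_i}.\tag{4}$$
Here $\theta$ and the $c_i$ are globally subanalytic and the $\beta_i$ are rational. The map $(m_1,\dots,m_s)$ is bounded, and $U$ is analytic and positive near the closure of its range.

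**Step 1: reduction.** Let $\Omega$ be the set of $\omega=(p,N,x)\in\mathbb R^m\times[4,\infty)\times(0,1)$. A *parameter* is a definable function of $(p,N)$ alone.

A definable set $A\subset\Omega$ is *thin* if $|x-\theta|\le e^{-N}$ on $A$ for some parameter $\theta$. It is *regular* if there are a parameter $\theta\in[0,1]$, a sign $\sigma$, a definable function $\psi$ and a constant $C$ such that, at every point of $A$:

- $x=\theta+\sigma t^N$ with $t>1/e$;
- $|\psi|\le C\log N$, and $\psi'=\partial\psi/\partial t$ exists and is non-zero;
- on the complex disc of centre $t$ and radius $1/|\psi'|$, there is a holomorphic function bounded by 3 that is within $e^{-N}$ of $z\mapsto F(p,\theta+\sigma z^N)$ on the real diameter.

Both properties pass to definable subsets. We claim that *$\Omega$ is a finite union of thin and regular sets.*

Let us deduce the lemma from the claim. We may take the sets disjoint. For fixed $(p,N)$, the thin ones have total measure at most $Ce^{-N}$. By (D1), the fibre of a regular set consists of a bounded number of points and of open intervals on which $\psi$ is $C^1$ and strictly monotone.

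Cut these intervals into the pieces $\{j<4\psi<j+1\}$, $j\in\mathbb Z$. There are $O(\log N)$ relevant values of $j$. In the coordinate $t$, each piece is an interval $(u,v)$ whose ends are definable in $(p,N,j)$, with $j$ regarded as a real variable. We set $u=v=1$ for empty pieces.

By the mean value theorem, a non-empty piece contains a point where $|\psi'|(v-u)\le1/4$. The disc at this point has radius at least $4(v-u)$. By Cauchy's estimates, the Taylor polynomial of degree $D$ of the holomorphic function has error at most $3\sum_{i>D}4^{-i}=4^{-D}$ on $(u,v)$. Taking its real part proves the lemma.

**Step 2: an ultrafilter.** Suppose that the claim fails. Then the Boolean algebra of definable subsets of $\Omega$ has an ultrafilter $\mathcal U$ containing no thin or regular set. We say that a property holds *almost everywhere* (a.e.) if it holds on some member of $\mathcal U$.

The definable functions on $\Omega$, modulo equality a.e., form an ordered field $\mathcal H$. The parameters form a subfield $\mathcal N$. Write $V\preceq W$ if $|V|\le C|W|$ for some real $C$, and $V\asymp W$ if also $W\preceq V$. A bounded element $W$ has a *limit*: the real number $c$ such that $|W-c|<\eta$ for all real $\eta>0$.

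As $\mathcal U$ contains no thin set, $|x-\theta|>e^{-N}$ for all $\theta\in\mathcal N$. Also, $N$ exceeds every real number, because $\{N\le N_0\}$ is a finite union of thin sets. We often use the following fact.

**(B)** If a definable property holds a.e., there are $x_-,x_+\in\mathcal N$ with $x_-<x<x_+$ such that, for a.e. $\omega$, it holds on all of $\{(p,N)\}\times[x_-,x_+]$.

Indeed, (D1) splits $\Omega$ into graphs, which are thin, and bands between graphs. One band belongs to $\mathcal U$, and it suffices to move its ends inwards by $e^{-N}$.

**Step 3: the coordinate and the discs.** If there is $\theta_0\in\mathcal N$ such that $|x-\theta_0|\not\asymp r$ for all $r\in\mathcal N$, choose one. We may assume $\theta_0\in[0,1]$. For instance, if $\theta_0<0$, then $|x-\theta_0|\asymp\max(x,|\theta_0|)$ forces $|x-\theta_0|\asymp x$, so $0$ works too. If there is no such element, put $\theta_0=0$.

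Write $x=\theta_0+\sigma t^N$ with $t\in(1/e,1)$. From now on, functions are expressed in the variable $t$, and the segments in (B) are written $[t_-,t_+]$. By (D1) and (B), $W'=\partial W/\partial t$ is well defined on $\mathcal H$, and $W'=0$ if and only if $W\in\mathcal N$.

Call $W\ne0$ *tempered* if $\log(|W|/r)\preceq\log N$ for some positive $r\in\mathcal N$. Then
$$t-\theta\ \text{ is tempered for every }\theta\in\mathcal N.\tag{5}$$
If $|\theta|>2$, take $r=|\theta|$. If $|\theta|\le2$ and $|t-\theta|\ge t/N$, take $r=1$. Otherwise $|x-\theta_0|=t^N\asymp\theta^N$, so we are in the second case of the choice of $\theta_0$. Then $|t-\theta|\asymp|x-\theta^N|/(N\theta^N)$, which is comparable to an element of $\mathcal N$. This proves (5).

A positive $\rho\in\mathcal H$ is an *admissible radius* if $\rho|\psi'|\ge1$ for some $\psi\preceq\log N$. Admissible radii are stable under minima and under multiplication by positive reals. If $W$ is tempered and $W'\ne0$, then $|W/W'|$ is admissible. In particular, $|t-\theta|$ is admissible for $\theta\in\mathcal N$.

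A statement holds *on a small disc* if there is an admissible $\rho$ such that, for a.e. $\omega$, it holds on $\{z\in\mathbb C:|z-t|<\rho\}$. By (B) and (5), a definable property that holds a.e. holds on the whole real diameter of a small disc. We write $W(z)$ for the value at $z$, with $(p,N)$ fixed, and $W$ for the value at the centre.

**Step 4: logarithms.** Call a field $E$ with $\mathcal N\subset E\subset\mathcal H$ *closed* if it is stable under differentiation and under globally subanalytic functions. For $y\notin E$, let $E\langle y\rangle$ be the field of values of globally subanalytic functions at tuples from $E\cup\{y\}$.

By (D3), each non-zero element of $E\langle y\rangle$ has the form (4). There $\theta\in E$, the $c_i\in E$ are non-zero, $m_1,\dots,m_s$ are bounded, and $U$ is analytic and positive near their limit. Differentiating (4) shows that $E\langle y\rangle$ is closed whenever $y'\in E\langle y\rangle$.

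Call $W$ *slow* if it is tempered and if, for every real $\eta>0$, it extends holomorphically to a small disc with $|W(z)-W|\le\eta|W|$. Products of slow elements, and rational powers of their absolute values, are slow. So is $U(m_1,\dots,m_s)$ when the $m_i$ are slow and bounded and $U$ is as above. Moreover,
$$W\ne0\ \text{ and }\ W'\text{ slow or zero}\quad\Longrightarrow\quad W\text{ slow}.\tag{6}$$

To prove (6), we may assume $W'\neq0$. Choose $[t_-,t_+]$ on which $W$ and $W'$ keep their signs and $N^{-k}\le|W'|/r\le N^k$, for some $r\in\mathcal N$ and some integer $k$. Let $t_*$ be the end where $|W|$ is smaller. Then
$$|W|=|W(t_*)|+\Big|\int_{t_*}^tW'\Big|,\qquad W(t_*)\in\mathcal N.$$
The integral is tempered by (5), hence so is $W$. Therefore $|W/W'|$ is admissible. Integrating $W'$ on a small disc where $|W'(z)|\le2|W'|$, of radius at most $\eta|W/W'|/2$, proves (6).

By Zorn's lemma, there is a maximal closed field $E_0$ whose non-zero elements are slow, since $\mathcal N$ is such a field. Suppose that $y'\in E_0$ and $y\notin E_0$. By (6), $y-\theta$ is slow for all $\theta\in E_0$. By (4), all non-zero elements of $E_0\langle y\rangle$ are then slow, contrary to maximality.

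Thus $y'\in E_0$ implies $y\in E_0$. In particular, $t\in E_0$ and $E_0$ is stable under $\log|\cdot|$.

**Step 5: exponentials.** Call $W$ *approximable* if, for every real $\eta>0$ and every integer $k\ge1$, there is on a small disc a holomorphic function $\tilde W$ such that
$$|\tilde W(z)-W|\le\eta|W|+N^{-k}\ \text{ on the disc},\qquad|\tilde W(z)-W(z)|\le e^{-kN}\ \text{ on the diameter}.$$
Slow elements are approximable.

Consider the closed fields containing $E_0$ that are stable under $\log|\cdot|$ and in which every element bounded by a power of $N$ is approximable. Let $E$ be a maximal one. We first show that
$$h\in E\ \text{ and }\ h\le C\log N\quad\Longrightarrow\quad e^h\text{ is approximable}.\tag{7}$$
Fix $\eta\in(0,1)$ and $k$. There are three cases.

*Case $h\le-kN$.* The zero function works.

*Case $-kN<h\le-(2k+2)\log N$.* Approximate $h$ with $1/4$ and $k+1$ in place of $\eta$ and $k$. Then $\operatorname{Re}\tilde h\le h/2$ on the disc, so $|e^{\tilde h}|$ and $e^h$ are at most $N^{-k-1}$. On the diameter, $|e^{\tilde h(z)}-e^{h(z)}|\le e^{-kN}$. Hence $e^{\tilde h}$ works.

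*Case $h\preceq\log N$.* We may assume $h'\ne0$. Choose $[t_-,t_+]$ on which $|h|\le C\log N$, $h'$ keeps its sign and $|h'|$ is monotone. If $t_*$ is the end where $|h'|$ is larger, then $|h'|\,|t-t_*|\le2C\log N$.

By (5), there are $r\in\mathcal N$ and an integer $j$ with $N^{-j}\le|t-t_*|/r\le1$. Thus $V=rh'\in E$ is bounded by $N^{j+1}$. Approximate it with $1$ and an integer $k'$ in place of $\eta$ and $k$. Shrink the radius so that
$$\rho\le\eta\min\{|t-t_*|,\ 1/|h'|\},$$
which is allowed because $h\preceq\log N$. The function $\tilde h(z)=h+r^{-1}\int_t^z\tilde V$ satisfies
$$|\tilde h(z)-h|\le\frac\rho r\,(2|V|+1)\le3\eta$$
on the disc, and it is within $e^{-k'N}$ of $h(z)$ on the diameter.

So $e^{\tilde h}$ has relative deviation at most $e^{3\eta}-1$ on the disc, and error at most $2N^Ce^{-k'N}$ on the diameter. As $\eta$ and $k'$ are arbitrary, (7) follows.

We now show that $E$ is stable under $\exp$. Suppose that $u\in E$ and $y=e^u\notin E$. The field $E\langle y\rangle$ is closed, since $y'=u'y$.

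No $\theta\in E$ satisfies $y\asymp\theta$. Otherwise $u-\log|\theta|$ would be a bounded element of $E$, and $y=|\theta|\exp(u-\log|\theta|)$ would lie in $E$, because the restriction of $\exp$ to a bounded interval is globally subanalytic. For $\theta\ne0$, one of $y/\theta$ and $\theta/y$ therefore has limit zero. Factor the larger term out of $|y-\theta|$ in (4), and use that $E$ is stable under logarithms. Every non-zero $W\in E\langle y\rangle$ takes the form
$$W=\pm e^{h_0}\,U_1(e^{h_1},\dots,e^{h_s}),\qquad h_i\in E,\quad e^{h_i}\in E\langle y\rangle,$$
where $e^{h_1},\dots,e^{h_s}$ are bounded and $U_1$ is analytic and positive near their limit. It follows that $\log|W|\in E\langle y\rangle$.

If $W$ is bounded by a power of $N$, then (7) applies to $h_0,\dots,h_s$. For small $\eta$, the approximations of $e^{h_1},\dots,e^{h_s}$ stay in a complex neighbourhood of their limit on which $U_1$ is holomorphic and Lipschitz. Substituting all the approximations gives a holomorphic function with deviation at most $C\eta|W|+CN^{-k}$ on the disc and error at most $N^Ce^{-kN}$ on the diameter. Here $C$ does not depend on $\eta$ or $k$, so $W$ is approximable. This contradicts the maximality of $E$.

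**Step 6: conclusion.** The field $E$ contains $\mathcal N$ and $x=\theta_0+\sigma e^{N\log t}$. It is stable under restricted analytic functions, $\exp$ and $\log$. By (D2), it contains $F$.

As $|F|\le1$, the element $F$ is approximable. Taking $\eta=k=1$ shows that $\mathcal U$ contains a regular set. This contradiction proves the claim. ∎

## 7. Proofs of Theorems 3, 4 and 6

Since the loss is at most 4, we may assume that $n$ is large.

### 7.1. Approximating one layer

**Lemma 10.** *Let $w\ge0$ be definable and integrable, and let $b>0$. Let $\ell\le n^b$ be a positive integer, $0\le\ell'<\ell$, and $w_*=w\mathbf 1_{\ell'\le\Lambda_w<\ell}$. For large $n$, there is a bounded, compactly supported circuit $q$, of size at most $C\ell^{d-1}\log^{2d+1}n$ and depth at most $C\log^2n$, such that*
$$d_1(w_*,q)\le C/n,\qquad\int_{\{q\ne0\}}w\le\tau_w(\ell')+C/n .$$
*If $\Phi:\mathbb R^d\to[0,1]^{d'}$ is definable, there is also $\tilde\Phi:\mathbb R^d\to[0,1]^{d'}$, whose coordinates are circuits with the same bounds on size and depth, such that $|\Phi-\tilde\Phi|\le C/n$ outside a set on which $w_*$ has integral at most $C/n$. The constants do not depend on $\ell,\ell',n$.*

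*Proof.* The function $w_*$ is bounded by $e^\ell$ and supported in $Q=(-3^\ell,3^\ell)^d$. Let $N$ be the least power of two above $2(d+1)\ell+4\log n$, and let $D=\lceil\log_2(nN)\rceil\le N$. Then $3^\ell|Q|e^{-N}\le1/n$, where $|Q|$ is the volume of $Q$.

After rescaling $Q$ to $(0,1)^d$, the functions $H=w_*^{1/N}\le2$ belong to a definable family indexed by $(\ell,\ell',N)$. Proposition 2 gives a circuit $\tilde H$ with $|H-\tilde H|\le C/(nN)$ outside a set $B\subset Q$ of volume at most $C|Q|e^{-N}$. Put
$$q=\min\{\tilde H^N,3^\ell\}\,\mathbf 1_{\tilde H>1/3}\,\mathbf 1_Q,$$
where the power is computed by repeated squaring. The bounds on size and depth follow from $N\le C\ell\log n$ and $D+\log N\le C\log n$.

Consider a point of $Q\setminus B$. If $\tilde H>1/3$, then $H>1/4$, so $w_*>0$ and $|q-w_*|\le Cw_*/n$. Otherwise $q=0$ and $w_*\le e^{-N}$. On $B$, the error is at most $3^\ell$. This proves the first inequality.

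The set $\{q\neq0\}$ is contained in $\{\Lambda_w\ge\ell'\}\cup B$, and $w\le e^\ell$ outside the first of these two sets. This proves the second inequality.

For $\tilde\Phi$, apply Proposition 2 on $Q$ to the coordinates of $\Phi$, with the same $N$ and $D$, and clip to $[0,1]$. ∎

### 7.2. Proofs of Theorems 4 and 6

Let $J$ be the least integer with $2^J\ge n^{1/(a+d-1)}$. For $1\le j\le J$, apply Lemma 10 with $\ell'=2^{j-1}$ and $\ell=2^j$, obtaining $q_j^0$ and, for Theorem 6, $\tilde\Phi_j$.

For Theorem 4, put $\bar f=w$ and $q_j=q_j^0$, and omit below all terms involving $M$.

For Theorem 6, put $\bar f=w\cdot(g\circ\Phi)$ and $M=\lceil n^{1/(2\alpha+d')}\rceil$. Take Taylor polynomials of $g$ on a grid of mesh $1/M$, with coefficients rounded to rationals. They give a circuit $\tilde g$ of size $CM^{d'}$ and depth $C\log n$ with $\|g-\tilde g\|_\infty\le CM^{-\alpha}$. Put $q_j=q_j^0\cdot(\tilde g\circ\tilde\Phi_j)$. Replacing $\Phi$ by $\tilde\Phi_j$ in $g$ costs at most $Cn^{-\min(\alpha,1)}\le CM^{-\alpha}$ outside the exceptional set.

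In both cases $(q_1,\dots,q_J)$ is a candidate for large $n$, and
$$d_1(\bar f,q)\le C\big(2^{-Ja}+J/n+M^{-\alpha}\big),$$
$$P(q_j\ne0)\le d_1(f,\bar f)+C2^{-ja},\qquad\varepsilon_j\le C(\log n)^{2d+10}\,\frac{2^{j(d-1)}+M^{d'}}n .$$
For the second bound we used $2^{Ja}\le Cn$.

We insert these bounds in Proposition 1. The misspecification is handled by
$$4\kappa\sqrt{d_1(f,\bar f)\,\varepsilon_j}\le d_1(f,\bar f)/J+4\kappa^2J\varepsilon_j .$$
Moreover, $J\le C\log n$ and
$$2^{-Ja}+\frac{2^{J(d-1)}}n\le Cn^{-\frac a{a+d-1}},\qquad\max_{j\le J}\sqrt{\frac{2^{j(d-1-a)}}n}\le Cn^{-\gamma},\qquad M^{-\alpha}+\sqrt{\frac{M^{d'}}n}\le Cn^{-\frac\alpha{2\alpha+d'}}.$$
Both theorems follow. ∎

### 7.3. Proof of Theorem 3

By (D1), $f$ equals almost everywhere a finite sum $f_0+\sum_If\mathbf 1_I$, where $f_0\ge0$ is definable, bounded and compactly supported. On each $I$, the density is positive and continuous, and $I$ is of one of two types:

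- a half-line $\{\sigma x>x_0\}$, with $x_0>0$, on which $f$ is bounded;
- an interval $\{0<\sigma(x-c)<\eta\}$ on which $f$ decreases away from $c$.

Let $\varphi(x)$ be $\sigma x$ in the first case and $1/(\sigma(x-c))$ in the second.

The Pfaffian closure of the globally subanalytic structure is o-minimal. It contains $\mathbb R_{\mathrm{an},\exp}$ and the antiderivatives of its own continuous functions of one variable [Spe99]. Each of its functions of one variable is eventually bounded by an iterate of $\exp$ [LMS03].

Apply this to the inverse of $u\mapsto1/\mathbb P(X\in I,\ \varphi(X)>u)$. We obtain $k$ such that $\lambda=L_k\circ\varphi$ satisfies
$$\mathbb P\big(X\in I,\ \lambda(X)>v\big)\le1/v\quad\text{for large }v .$$
Define $w$ on $(0,\infty)$ by $f\mathbf 1_I=|\lambda'|\,w\circ\lambda$, and extend it by zero. It is definable, integrable and bounded on bounded sets. Being eventually monotone, it is bounded.

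Lemma 10, with $\ell'=0$ and $\ell=\lceil2\log n\rceil$, gives a circuit $\tilde w$ of size $C\log^3n$ with $d_1(w,\tilde w)\le C/n$. By a change of variables, $|\lambda'|\,\tilde w\circ\lambda$ is within $C/n$ of $f\mathbf 1_I$ in $\mathbb L^1$. The function $f_0$ is treated directly by Lemma 10.

For a half-line, $\lambda$ belongs to the dictionary once $n\ge k$. For an interval of the second type, replace $c$ in (2) by the nearest held-out point $\hat c\in I$. This translates the approximation by $\hat c-c$. By monotonicity,
$$d_1\big(f\mathbf 1_I,\ (f\mathbf 1_I)(\cdot-\hat c+c)\big)=2P(\Gamma),$$
where $\Gamma$ is the interval between $c$ and $\hat c$. If $I$ contains no held-out point, omit the term and put $\Gamma=I$.

The probability that $P(\Gamma)>u$ is at most $(1-u)^{\lfloor n/2\rfloor}$, so $\mathbb E\,P(\Gamma)\le2/n$.

We have built a candidate, depending only on the held-out points, with a bounded number of terms, $\varepsilon_j\le C\log^{12}n/n$ and $\mathbb E\,d_1(f,q)\le C/n$. Proposition 1 concludes the proof. ∎

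## 8. Proof of Theorem 5

### 8.1. A translation argument

Consider densities $f_\xi$ indexed by finite or infinite sequences $\xi$. Under the prior $\Pi$, the coordinates of $\xi$ are independent and uniform on $[-1,1]$. Suppose that a shift $\zeta$ satisfies, for all $\xi$ in the support of $\Pi$:

- (a) $\sum_\nu|\zeta_\nu|=o(1)$;
- (b) the laws of the sample under $\xi$ and $\xi+\zeta$ are at total variation distance at most $1/4$;
- (c) $d_1(f_\xi,f_{\xi+\zeta})\ge\delta_n$.

Let $R_n(\xi)=\mathbb P_\xi\big(d_1(f_\xi,\tilde f_n)\ge\delta_n/2\big)$. By (b) and (c), $R_n(\xi)+R_n(\xi+\zeta)\ge3/4$. By (a), the shift moves $\Pi$ by $o(1)$ in total variation. Hence $\int R_n\,d\Pi\ge3/8-o(1)$.

The same bound holds if (a)–(c) are verified conditionally on a statistic whose law does not depend on $\xi$, uniformly on an event of probability tending to 1. The shift may then depend on that statistic.

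By the reverse Fatou lemma, some fixed $\xi$ has $\limsup_nR_n(\xi)\ge1/3$. For this $\xi$,
$$\limsup_n\ \delta_n^{-1}\,\mathbb E_\xi\,d_1(f_\xi,\tilde f_n)>0 .$$

For the first point of the theorem, take $f_\xi=\big(1+\frac\xi4\operatorname{sign}(x_1-\frac12)\big)\mathbf 1_{(0,1)^d}$ and $\zeta=n^{-1/2}$. The Kullback divergence between the samples is at most $1/8$, so (b) follows from Pinsker's inequality. Condition (c) holds with $\delta_n=n^{-1/2}/4$.

### 8.2. Small values of polynomials

**Lemma 11.** *Let $\pi$ be a polynomial in $m$ variables, of degree less than $r$ in each, with a coefficient of modulus 1. For $\eta\in(0,1]$, we have $|\pi|\ge(\eta/4)^{mr}$ on $(0,1)^m$ outside a set of measure at most $2mr\eta$.*

*Proof.* The coefficients of a univariate polynomial $c\prod_i(y-z_i)$ of degree less than $r$ are bounded by $2^r|c|\prod_i\max(1,|z_i|)$. If $y\in(0,1)$ is at distance at least $\eta$ from the roots, then $|y-z_i|\ge\frac\eta2\max(1,|z_i|)$.

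So, outside a set of measure $2r\eta$, the polynomial is at least $(\eta/4)^r$ times its largest coefficient in modulus. Apply this to one variable after another. ∎

### 8.3. Proof of the second and third points

Let $m=d-1$ and $\psi(u)=u^{-1/a}$. For $y\in(0,1)^m$ and $z\in\mathbb R$, put
$$g_\xi(y)=\sum_{\nu\in\mathbb N^m}\xi_\nu2^{-|\nu|}y^\nu,\qquad f_\xi(y,z)=e^{\psi(y_1)}\,\mathbf 1\big\{0<z-g_\xi(y)<e^{-\psi(y_1)}\big\}.$$
For bounded $\xi$, the function $g_\xi$ is analytic near $[-1,1]^m$. Thus $f_\xi$ is a compactly supported definable density.

Write $X=(Y,Z)$. The vector $Y$ is uniform whatever $\xi$, and $\Lambda_{f_\xi}(y,z)\le\psi(y_1)+C$ on the support. Hence $f_\xi\in\mathscr F_{d,a}$.

Set
$$r=\lceil n^{1/(a+m)}\rceil,\qquad\ell=r\log n,\qquad\delta_n=\psi^{-1}\big((3m+2)\ell\big)=\big((3m+2)\ell\big)^{-a}.$$
We condition on the first $m$ coordinates of all the observations. Call an observation $(y,z)$ *accurate* if $\psi(y_1)\ge\ell$. The expected number of accurate observations is $n\ell^{-a}\le r^m(\log n)^{-a}$. With probability tending to 1, there are fewer than $r^m$ of them.

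On this event, there is a polynomial $\pi$, of degree less than $r$ in each variable, that vanishes at the $y$-coordinates of all accurate observations. Normalize it so that its largest coefficient has modulus 1, and define $\zeta$ by $g_\zeta=e^{-2\ell}\pi$. We check the three conditions for large $n$.

(a) We have $\sum_\nu|\zeta_\nu|\le2^{mr}e^{-2\ell}\to0$.

(b) The conditional laws of the accurate observations are unchanged. Each other conditional law is uniform on an interval of length at least $e^{-\ell}$, and is translated by at most $r^me^{-2\ell}$. The total variation distance is at most $nr^me^{-\ell}\to0$.

(c) Lemma 11 with $\eta=4n^{-3}$ gives $|g_\zeta|\ge e^{-(3m+2)\ell}$ outside a set of measure $8mrn^{-3}=o(\delta_n)$. If $y$ is outside this set and $y_1\le\delta_n$, then $f_\xi(y,\cdot)$ and $f_{\xi+\zeta}(y,\cdot)$ are positive on disjoint intervals. Thus $d_1(f_\xi,f_{\xi+\zeta})\ge\delta_n$.

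This proves the second point with compact support.

For bounded densities, replace the first coordinate by $x_1=e^{\psi(y_1)}$. This fixed definable bijection preserves $\mathbb L^1$ distances between densities and transports estimators. The new density equals $a(\log x_1)^{-a-1}\le a$ on its support, and the bound $\Lambda\le\psi(y_1)+C$ still holds.

For the third point, let $\psi(u)$ be the $k$-th iterate of $\exp$ at $1/u$, and take $r=n+1$. There are then always fewer than $r^m$ accurate observations. The verification of (a)–(c) is unchanged, and $\delta_n=\psi^{-1}((3m+2)\ell)$ is equivalent to $1/L_k(n)$. ∎
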